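# MAXIMAL GROWTH IN VOLTERRA EQUATIONS WITH IMPULSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the impulses in a scalar linear Volterra equation with positive continuous data should be placed so as to make the solution as large as possible. The impulse kernel vanishes like $(s-t)^\kappa$ on the diagonal, with $\kappa>0$. The answer changes at $\kappa=2$. For $N$ unit impulses, the logarithm of the largest terminal value is asymptotic to a constant times $N^{1/(\kappa+1)}$, and impulses spread evenly in a natural time variable attain this constant if and only if $\kappa\le2$. For $\kappa\ge50$, equal bursts at equal distances attain it, and it is explicit. For $2<\kappa<50$ we determine it within a factor $1.49^{1/(\kappa+1)}$. When the data are of class $C^2$ and the strengths are chosen subject to a large budget $M$, every optimal policy has of the order of $M^{1/(\kappa+1)}$ impulses if $\kappa>2$, and no finite policy is optimal if $\kappa<2$.

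## 1. Introduction.

In this paper, we study how much a given supply of impulses can amplify the solution of a linear Volterra equation, and whether the impulses should be spread out or bunched together.

The question comes from the work of Belbas and Schmidt [BS1]. Their optimality conditions rest on a discrete resolvent, which is a sum of products of the impulse kernel $L$ over all increasing paths through the impulse times. The times are prescribed in [BS1], and first-order conditions for moving them are given in [BS2]. We ask how large this sum can be made. If $L$ is constant, the times are irrelevant. If the effect of an impulse builds up gradually, as when $L(s,t)=(s-t)^\kappa$, then two nearby impulses hardly amplify each other, and one expects even spreading to be best.

For scalar equations with positive data, and to leading order in the exponent, this expectation is correct precisely when $\kappa\le2$. For the kernel $(s-t)^\kappa$ on $[0,T]$, we prove that the largest terminal value obtainable from $N$ unit impulses is
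$$\exp\Big[(1+o(1))\big(\Gamma(\kappa+1)\,C_\kappa\,T^\kappa N\big)^{1/(\kappa+1)}\Big].$$
Even spreading gives the same expression with $1$ in place of $C_\kappa$. We show that $C_\kappa=1$ for $0<\kappa\le2$, that $C_\kappa>1$ for $\kappa>2$, and that
$$C_\kappa=\max_{z>0}\frac{z^{\kappa+1}}{\Gamma(\kappa+1)}\sum_{j\ge1}j^\kappa e^{-jz}\qquad\text{for }\kappa\ge50 .$$
The last formula says that no periodic schedule, however complicated, does better than equal bursts at equal distances. We have not proved it for $2<\kappa<50$, where we obtain it only within a factor $1.49$.

Equations of this kind describe births or infections that take place at selected times, with a fertility that grows as a power of age. They include differential equations of order $\kappa+1$ with impulsive coefficients. The results also give the best exponent in a Gronwall inequality that is uniform in the impulse times.

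It is known from perturbation theory that a periodic coefficient can raise the growth rate of a renewal equation; see [BA]. Constant, periodic and general controls for a three-dimensional growth model are compared in [CG], where their optimal rates appear numerically to agree. Our periodic problem is related to the cyclic sums of Shapiro and Diananda [D, SA, SH], in which the kernel is a flat window. For integer $\kappa$, each term of the resolvent is proportional to the density of a pattern in a binary word, and extremal problems for fixed patterns are treated in [K]. The exponent $2$ is also known as a threshold for discreteness of minimizers of pair interaction energies [BCLR, CFP], and section 6 borrows from that theory. We have not found in the literature the global threshold for growth, the count of optimal impulses, or the optimality of equal bursts.

Sections 3 and 4 treat periodic schedules, and section 5 transfers the results to a finite horizon. Section 6 concerns exact optimal policies. Section 7 proves the formula for $C_\kappa$, and section 8 specializes to differential equations.

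## 2. Statement of the problem.

We fix $\kappa>0$ and write $\alpha=\kappa+1$ throughout. The state is scalar and satisfies
$$x(s)=h(s)+\int_0^sK(s,t)x(t)\,dt+\sum_{i:\,\tau_i<s}a_i\,L(s,\tau_i)\,x(\tau_i^-),\qquad 0\le s\le T. \tag{2.1}$$
When all $a_i=1$, this is equation (4.1) of [BS1]. We always assume:

(H1) $L(s,t)=(s-t)^\kappa\ell(s,t)$, and $h>0$, $K\ge0$, $\ell>0$ are continuous for $0\le t\le s\le T$.

In section 6 we also assume:

(H2) $h$, $K$ and $\ell$ are of class $C^2$.

Since $L(t,t)=0$, the state is continuous. For integer $\kappa$ and smooth data, the jumps occur in its derivative of order $\kappa$.

A *finite policy* is a measure $\mu=\sum_{i=1}^Na_i\delta_{\tau_i}$ on $[0,T]$, with distinct times $\tau_i$ and strengths $a_i>0$. A *relaxed policy* is any finite nonnegative measure $\mu$ on $[0,T]$; the sum in (2.1) is then read as $\int_{[0,s)}L(s,t)x(t)\,d\mu(t)$. We write $|\mu|$ for the total mass, and we wish to maximize $J(\mu):=x(T)$. We set
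$$V(M):=\sup\{J(\mu):\ \mu\text{ a finite policy},\ |\mu|\le M\},$$
$$U(N):=\sup\{J(\delta_{\tau_1}+\dots+\delta_{\tau_N}):\ 0<\tau_1<\dots<\tau_N<T\}.$$

## 3. The resolvent and periodic trains of impulses.

We first remove $K$. If $R^0\ge0$ is the ordinary resolvent of $K$, then (2.1) is equivalent to the equation with $K=0$, with $h(s)$ replaced by $h(s)+\int_0^sR^0(s,t)h(t)\,dt$, and with $\ell(s,t)$ replaced by
$$\ell(s,t)+(s-t)\int_0^1v^\kappa R^0(s,r)\,\ell(r,t)\,dv,\qquad r=t+v(s-t).$$
This preserves (H1), (H2) and the values $\ell(t,t)$. From now on $K=0$, and $L(s,t)=0$ for $s\le t$.

Iteration gives $x(s)=h(s)+\int R_\mu(s,t)h(t)\,d\mu(t)$, where
$$R_\mu(s,t):=L(s,t)+\sum_{m\ge1}\int_{t<t_1<\dots<t_m<s}L(s,t_m)\cdots L(t_1,t)\,d\mu(t_1)\cdots d\mu(t_m). \tag{3.1}$$
For a finite policy this is the sum over increasing paths of [BS1]. By the inequality of the means, the term of degree $m\ge1$ in $J(\mu)$ is at most
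$$\|h\|_\infty\,\frac{(\|\ell\|_\infty|\mu|)^m}{m!}\Big(\frac Tm\Big)^{\kappa m}. \tag{3.2}$$
Each term is the integral of a continuous function against a power of $\mu$. Hence $J$ is weakly continuous on $\{|\mu|\le M\}$, and $V(M)$ is the maximum of $J$ over relaxed policies of mass at most $M$.

We write $Q_\mu$ for the resolvent (3.1) of the model kernel $(s-t)^\kappa$.

A *train* is a nonzero measure $\mu\ge0$ on $\mathbb R$, of some period $P$, which consists of finitely many atoms per period. Its mean is $\bar\mu:=\mu([0,P))/P$. If the atoms in $[0,P)$ are $t_j$, with strengths $a_j$, we set
$$A(\lambda)_{ij}:=a_j\sum_{n\in\mathbb Z}(t_i-t_j+nP)_+^\kappa\,e^{-\lambda(t_i-t_j+nP)} .$$
Every entry decreases continuously and strictly from $\infty$ to $0$ as $\lambda$ runs through $(0,\infty)$. So there is exactly one $\lambda$, the *exponent* of the train, for which $A(\lambda)$ has spectral radius $1$. The Perron vector gives the values $e^{-\lambda t_j}y(t_j)$ of a positive, continuous, increasing solution of
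$$y(s)=\int_{-\infty}^s(s-t)^\kappa y(t)\,d\mu(t),\qquad y(s+P)=e^{\lambda P}y(s). \tag{3.3}$$
The scaling $(t_j,a_j)\mapsto(t_j/c,\,c^\kappa a_j)$ changes $(\lambda,\bar\mu)$ into $(c\lambda,c^\alpha\bar\mu)$. We therefore define
$$C_\kappa:=\sup_{\text{trains}}\frac{\lambda^\alpha}{\Gamma(\alpha)\,\bar\mu}. \tag{3.4}$$

A *comb* is a train of equal strengths $a$ at equal distances $d$. Its exponent is given by $a\sum_{j\ge1}(jd)^\kappa e^{-\lambda jd}=1$. Thus the quotient in (3.4) equals $S_\kappa(\lambda d)$ for a comb, where
$$S_\kappa(z):=\frac{z^\alpha}{\Gamma(\alpha)}\sum_{j\ge1}j^\kappa e^{-jz},\qquad S_\kappa^*:=\sup_{z>0}S_\kappa(z).$$
Every $z>0$ occurs. Also $S_\kappa(\infty)=0$, and $S_\kappa(0^+)=1$ by convergence of Riemann sums. Consequently $1\le S_\kappa^*\le C_\kappa$.

**Lemma 3.1.** (a) If a train has an atom at $0$, then $(nP)^{-1}\log Q_\mu(nP,0)\to\lambda$ as $n\to\infty$.

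(b) For every finite measure $\mu\ge0$ on an interval $(0,P)$ and every $a>0$,
$$a\,Q_\mu(P,0)\le\exp\Big[\big(\Gamma(\alpha)\,C_\kappa\,(|\mu|+a)\,P^\kappa\big)^{1/\alpha}\Big].$$

Proof: Let $a$ be the strength of the atom $t_1=0$, and put $u_n=a\,Q_\mu(nP,0)e^{-\lambda nP}$. Keeping only the paths through $nP$ gives $u_{n+m}\ge u_nu_m$, so $u_n^{1/n}$ has a limit. For $s>0$, the part of the integral in (3.3) over $t\le0$ is at least $a\,y(0)s^\kappa$. Hence $y(s)\ge a\,y(0)Q_\mu(s,0)$, and $u_n\le1$. Sorting the paths by their number of steps gives
$$\sum_{n\ge1}u_n=\sum_{m\ge1}(A(\lambda)^m)_{11}=\infty,$$
since $A(\lambda)^m$ tends to a positive matrix. The limit of $u_n^{1/n}$ is therefore $1$, which proves (a).

For (b), weak continuity allows us to take $\mu$ finitely supported. We extend $a\delta_0+\mu$ with period $P$ and use $u_1\le1$ together with (3.4). ///

## 4. The critical order.

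We write $\langle\cdot\rangle$ for the mean over a period. A smooth function with $y(t+P)=e^{\lambda P}y(t)$, $\lambda>0$, has an expansion $y=\sum c_ne^{z_nt}$ with $z_n=\lambda+2\pi in/P$. We set $D^\alpha y:=\sum z_n^\alpha c_ne^{z_nt}$, with the principal branch of the power.

**Lemma 4.1.** If such a function $y$ is positive and nondecreasing, and $1<\alpha\le3$, then $\langle D^\alpha y/y\rangle\ge\lambda^\alpha$.

Proof: By continuity in $\alpha$, we may assume that $\alpha$ is not an integer. Put
$$\phi(v):=\frac1{\Gamma(-\alpha)}\Big(e^{-v}-\sum_{0\le j<\alpha}\frac{(-v)^j}{j!}\Big).$$
Integration by parts in Euler's integral gives $z^\alpha=\int_0^\infty\phi(uz)u^{-1-\alpha}du$ for $\operatorname{Re}z>0$. Applied to each term of the expansion, this yields the classical finite-part formula (cf. [SKM])
$$D^\alpha y(t)=\frac1{\Gamma(-\alpha)}\int_0^\infty\Big(y(t-u)-\sum_{0\le j<\alpha}\frac{(-u)^j}{j!}y^{(j)}(t)\Big)\frac{du}{u^{1+\alpha}}. \tag{4.1}$$
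Let $r=y'/y\ge0$ and $v_u(t)=\int_{t-u}^tr\ge0$. Then
$$\frac{y(t-u)}{y(t)}=e^{-v_u(t)},\qquad\langle v_u\rangle=u\langle r\rangle=\lambda u,\qquad\langle v_u^2\rangle\le u^2\langle r^2\rangle=u^2\langle y''/y\rangle .$$
We divide (4.1) by $y(t)$ and take means. The result is
$$\langle D^\alpha y/y\rangle\ge\int_0^\infty\langle\phi(v_u)\rangle\,u^{-1-\alpha}du .$$
For $1<\alpha<2$ this is an equality. For $2<\alpha<3$ it follows from the bound on $\langle v_u^2\rangle$, because $\Gamma(-\alpha)<0$.

In the first range $\phi''(v)=e^{-v}/\Gamma(-\alpha)>0$. In the second, $\phi''(v)=(e^{-v}-1)/\Gamma(-\alpha)\ge0$ for $v\ge0$. Jensen's inequality gives $\langle\phi(v_u)\rangle\ge\phi(\lambda u)$, and the integral is at least $\lambda^\alpha$. ///

**Theorem 4.1.** If $0<\kappa\le2$, then $C_\kappa=1$. If $\kappa>2$, then
$$1<S_\kappa^*\le C_\kappa\le\frac{2e^3}{27}\,S_\kappa^*<1.49\,S_\kappa^* .$$

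Proof: Let $\kappa\le2$, let $y$ solve (3.3), and put $\nu=y\mu$. We convolve $y$ and $\nu$ with the same nonnegative mollifier. Since $\int_0^\infty u^\kappa e^{-zu}du=\Gamma(\alpha)z^{-\alpha}$, the resulting functions satisfy $D^\alpha y_\varepsilon=\Gamma(\alpha)\nu_\varepsilon$. Lemma 4.1 gives $\lambda^\alpha\le\Gamma(\alpha)\langle\nu_\varepsilon/y_\varepsilon\rangle$. The last mean tends to $\bar\mu$, because $y$ is continuous and positive. Hence $C_\kappa=1$.

Now let $\kappa>2$. The function $f(u)=u_+^\kappa e^{-u}/\Gamma(\alpha)$ has Fourier transform $\hat f(\xi)=(1+i\xi)^{-\alpha}$. Poisson's formula gives $S_\kappa(z)=\sum_{m\in\mathbb Z}\hat f(2\pi m/z)$. Since $\alpha>3$, the function $\xi^2\hat f(\xi)$ is integrable, and its integral is $-2\pi f''(0)=0$. Therefore
$$\int_0^\infty\big(S_\kappa(z)-1\big)\frac{dz}{z^4}=\sum_{m\ge1}\frac1{(2\pi m)^3}\int_{-\infty}^\infty\xi^2\hat f(\xi)\,d\xi=0 .$$
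The integrand on the left is negative for large $z$, so it is positive somewhere. Thus $S_\kappa^*>1$.

For the upper bound, we scale a train so that $\lambda=\alpha$. We have $u^\kappa e^{-\alpha u}\le e^{2-\kappa}u^2e^{-3u}$. By monotonicity of the spectral radius, the train $e^{2-\kappa}\mu$ has exponent at least $3$ for the kernel $(s-t)^2$. Since $C_2=1$, this gives $27\le2e^{2-\kappa}\bar\mu$. Hence
$$\frac{\lambda^\alpha}{\Gamma(\alpha)\bar\mu}\le\frac{2e^3}{27}\cdot\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\le\frac{2e^3}{27}\,S_\kappa(\alpha).\qquad///$$

## 5. Maximal growth on a finite horizon.

We introduce the time variable
$$\vartheta(t):=\int_0^t\ell(u,u)^{1/\kappa}du,\qquad\Theta:=\vartheta(T).$$
We say that $N$ unit impulses are *evenly spread* if $\vartheta(\tau_i)=i\Theta/(N+1)$, and we denote the resulting value of $x(T)$ by $E(N)$.

**Theorem 5.1.** Under (H1),
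$$\lim_{M\to\infty}\frac{\log V(M)}{M^{1/\alpha}}=\lim_{N\to\infty}\frac{\log U(N)}{N^{1/\alpha}}=\big(\Gamma(\alpha)\,C_\kappa\,\Theta^\kappa\big)^{1/\alpha},\qquad\lim_{N\to\infty}\frac{\log E(N)}{N^{1/\alpha}}=\big(\Gamma(\alpha)\,\Theta^\kappa\big)^{1/\alpha}.$$
In particular, $\log E(N)\sim\log U(N)$ if and only if $\kappa\le2$.

Proof: We first reduce to the model kernel. We have $L(s,t)=(\vartheta(s)-\vartheta(t))^\kappa q(s,t)$, where $q$ is positive and continuous and $q(t,t)=1$. Given $\varepsilon>0$, choose $\delta>0$ so that $|\log q|\le\varepsilon$ for $s-t\le\delta$. An increasing path has at most $T/\delta$ steps longer than $\delta$. Comparing the series term by term, we obtain
$$c_\varepsilon J_0(e^{-\varepsilon}\mu')\le J(\mu)\le c_\varepsilon^{-1}J_0(e^{\varepsilon}\mu'), \tag{5.1}$$
with $c_\varepsilon>0$ independent of $\mu$. Here $\mu'$ is the image of $\mu$ under $\vartheta$, and $J_0$ is the terminal value for $h=1$, the kernel $(s-t)^\kappa$ and the horizon $\Theta$.

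Lemma 3.1(b), with $a=1$, gives
$$J_0(\mu)\le1+|\mu|\exp\big[(\Gamma(\alpha)C_\kappa(|\mu|+1)\Theta^\kappa)^{1/\alpha}\big].$$
Together with (5.1), this proves the upper bounds for $V$ and for $U(N)\le V(N)$.

For the lower bounds, fix a train with an atom of strength $a$ at $0$. We map its restriction to $[0,nP)$ into $[0,\Theta)$ by the scaling of section 3, with $c=nP/\Theta$. The resulting policy has $O(n)$ impulses and mass $M_n=(nP)^\alpha\bar\mu\,\Theta^{-\kappa}$. The quantity $a\,Q_\mu(nP,0)$ is invariant under the scaling and is a lower bound for $J_0$. By Lemma 3.1(a),
$$\log J_0\ge(1+o(1))\,\lambda nP=(1+o(1))\big(\lambda^\alpha\bar\mu^{-1}\Theta^\kappa M_n\big)^{1/\alpha}.$$
We multiply the strengths by $e^\varepsilon$ and round them up to integers. Rounding adds $O(n)=o(M_n)$ to the mass. An impulse of integer strength is a weak limit of unit impulses at distinct interior times. Since $U$ is nondecreasing and $M_{n+1}/M_n\to1$, (5.1) yields the lower bound for $U$, after we let $\varepsilon\to0$ and take the supremum over trains. The bound for $V$ follows from $V(M)\ge U(\lfloor M\rfloor)$.

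Finally, consider $J_0$ for impulses of a fixed strength $a$ at $d,2d,\dots,Nd$, where $d=\Theta/(N+1)$. Let $\lambda$ be the exponent of the corresponding comb, and $z=\lambda d$. Then $z^\alpha=\Gamma(\alpha)S_\kappa(z)\,a\,d^\kappa$. Hence $z\to0$, $S_\kappa(z)\to1$, and $\lambda\Theta\sim(\Gamma(\alpha)\,a\,\Theta^\kappa N)^{1/\alpha}$.

At the points $s=d,\dots,(N+1)d$, the function $e^{\lambda s}$ solves the state equation with $h$ replaced by $a\sum_{i\ge0}(s+id)^\kappa e^{-iz}$. This forcing term lies between $ad^\kappa$ and $2^\kappa\big(1+a\Theta^\kappa/(1-e^{-z})\big)=O(N)$. By comparison, $\log J_0=\lambda\Theta+O(\log N)$. We take $a=e^{\pm\varepsilon}$ in (5.1) to obtain the limit for $E$. The last assertion follows from Theorem 4.1. ///

**Remark 5.1.** Consider the nonlinear system (2.1) of [BS1], and suppose that its continuous and impulsive terms are Lipschitz in the state with constants $K(s,t)$ and $L(s,t)$. Take two solutions with the same control, whose forcing terms differ by at most $h$. By comparison, they differ at $T$ by at most $U(N)$, wherever the $N$ impulse times lie. Theorem 5.1 gives the best exponent in this estimate.

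## 6. The number of impulses in an optimal policy.

The co-state of a relaxed policy $\mu$ is $\psi(t):=R_\mu(T,t)$. It satisfies
$$\psi(t)=L(T,t)+\int\psi(s)L(s,t)\,d\mu(s). \tag{6.1}$$
Sorting the terms of the series by their degree in a signed measure $\nu$, we find
$$J(\mu+\nu)=J(\mu)+\int\psi x\,d\nu+\iint_{t<s}\psi(s)R_\mu(s,t)x(t)\,d\nu(t)\,d\nu(s)+O(\|\nu\|^3). \tag{6.2}$$
The remainder vanishes if $\nu$ is carried by two points.

The splitting of an atom and the three-point inequality (6.3) below are adapted from the theory of pair interactions; see [BCLR] and [CFP, section 3]. Here the interaction depends on the policy, and we need estimates that are uniform in the budget.

**Theorem 6.1.** Assume (H1) and (H2), and let $M>0$.

(a) If $\kappa<2$, a finite policy with an impulse in $(0,T)$ is never optimal. For large $M$, no finite policy is optimal.

(b) If $\kappa>2$, every optimal relaxed policy is finite. There are $c_1,c_2>0$ such that, for large $M$, its number of impulses lies between $c_1M^{1/\alpha}$ and $c_2M^{1/\alpha}$.

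Proof: (a) Write the policy as $\mu_0+a\delta_\tau$, where $\tau\in(0,T)$ is not an atom of $\mu_0$. The state $x$ and co-state $\psi$ of $\mu_0$ are positive and of class $C^2$ near $\tau$. We replace $a\delta_\tau$ by $\frac a2(\delta_{\tau-\varepsilon}+\delta_{\tau+\varepsilon})$ and apply (6.2) at $\mu_0$. The linear term changes by $O(\varepsilon^2)$, and the quadratic term increases by at least $c\,\varepsilon^\kappa$ with $c>0$. So $J$ increases for small $\varepsilon$. Policies carried by $\{0,T\}$ have $J=O(M)$, and Theorem 5.1 excludes them for large $M$.

(b) Let $\mu$ be optimal. On its support, $\psi x$ equals its positive maximum over $[0,T]$, since otherwise moving some mass would increase $J$. Take three points $t_1<t_2<t_3$ of the support, and put
$$g_{ij}:=R_\mu(t_j,t_i)\,x(t_i)/x(t_j)\qquad(i<j).$$
Let $\zeta_1+\zeta_2+\zeta_3=0$. In (6.2) we take $\nu=\varepsilon\sum\zeta_i\,\mu|_{I_i}/\mu(I_i)$, where $I_i$ is a neighborhood of $t_i$. Letting $\varepsilon\to0$ and then shrinking the $I_i$, we obtain $\sum_{i<j}\zeta_i\zeta_jg_{ij}\le0$. The choice $\zeta_1=\sqrt{g_{23}}$, $\zeta_3=\sqrt{g_{12}}$ gives
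$$\sqrt{g_{13}}\le\sqrt{g_{12}}+\sqrt{g_{23}} . \tag{6.3}$$

Let $\beta$ be a Lipschitz constant for $\log h$ and $\log\ell$, and set
$$\omega(t):=\log x(t)+2\beta t,\qquad\delta:=\omega(t_3)-\omega(t_1),\qquad\theta:=\frac{t_2-t_1}{t_3-t_1}.$$
For $s\ge t_1$, the function
$$\tilde x(s):=h(t_1)+\int(s-r)_+^\kappa\,\ell(\max(t_1,r),r)\,x(r)\,d\mu(r)$$
is convex and nondecreasing, and $|\log(x(s)/\tilde x(s))|\le\beta(s-t_1)$. It follows that $\delta\ge\beta(t_3-t_1)$ and $\tilde x(t_3)\le e^\delta x(t_1)$. The first inequality holds for any two times, so $\omega$ is nondecreasing.

Suppose that $\delta\le1$. By convexity,
$$x(t_2)/x(t_1)\le e^{\theta\delta}\big(1+\theta(e^\delta-1)\big)\le e^{3\theta\delta}.$$
For $t_2<r\le t_3$ we have $L(r,t_2)\le e^{\theta\delta}(1-\theta)^\kappa L(r,t_1)$. Moving the initial point of every path, we get $R_\mu(t_3,t_2)\le e^{\theta\delta}(1-\theta)^\kappa R_\mu(t_3,t_1)$. Since $e^\theta\le(1-\theta)^{-1}$, these estimates give
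$$g_{23}/g_{13}\le e^{4\theta\delta}(1-\theta)^\kappa\le(1-\theta)^{\kappa-4\delta}.$$
We have $x(t_j)/x(t_i)=\psi(t_i)/\psi(t_j)$. The same argument in reversed time, applied to (6.1), therefore gives $g_{12}/g_{13}\le\theta^{\kappa-4\delta}$. Now (6.3) forces $\kappa-4\delta\le2$.

In all cases, then, $\delta\ge\delta_0:=\min(1,(\kappa-2)/4)$. Hence the support has at most
$$2+\frac2{\delta_0}\Big(\log\frac{V(M)}{h(0)}+2\beta T\Big)$$
points. This is $O(M^{1/\alpha})$ by Theorem 5.1.

For the lower bound, (3.2) is at most $\|h\|_\infty(cM^{1/\alpha}/m)^{\alpha m}$ for a constant $c$. A policy with at most $\varepsilon M^{1/\alpha}$ impulses has no terms of degree greater than $\varepsilon M^{1/\alpha}$. If $\varepsilon<c/e$, it satisfies
$$\log J\le\alpha\varepsilon\log(c/\varepsilon)\,M^{1/\alpha}+O(\log M).$$
For small $\varepsilon$ and large $M$, Theorem 5.1 shows that it is not optimal. ///

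## 7. Optimality of equal bursts at equal distances.

In this section $\kappa\ge50$. We maximize an auxiliary functional over finite configurations, and show that at a maximum the paths rarely skip an impulse. On configurations with this property, a concave functional allows us to average over translations.

We put
$$\gamma:=\frac{\alpha^\alpha}{\Gamma(\alpha)S_\kappa^*},\qquad k(t):=\gamma\,t^\kappa e^{-\kappa t}.$$
By the definition of $S_\kappa^*$ and Bernoulli's inequality, every comb satisfies
$$\bar\mu\ge\gamma(\lambda/\alpha)^\alpha\ge\gamma(\lambda-\kappa). \tag{7.1}$$

A *chain* consists of points $t_0<\dots<t_n$, with gaps $d_l=t_{l+1}-t_l$, and masses $m_1,\dots,m_{n-1}>0$. We set $m_0=m_n=1$. A *path* is a subset $\sigma$ of $\{0,\dots,n\}$ containing $0$ and $n$, and its *steps* are the pairs $(i,j)$ of consecutive elements. Its weight is
$$\prod_{\text{steps }(i,j)}k(t_j-t_i)\prod_{i\in\sigma}m_i .$$
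We let $Z$ be the sum of all weights, and define
$$W:=\log Z-\sum_{i=0}^{n-1}m_i .$$
Our aim is to prove that $W\le0$ for every chain.

Fix $n_0$, and allow zero gaps and zero masses in chains with $n_0$ gaps. Then $e^W$ is continuous on a closed orthant and tends to zero at infinity, so it has a maximum. We delete points of zero mass and merge coincident interior points, adding their masses. This does not change $W$, since $k(0)=0$. An interior point coinciding with an endpoint contributes nothing to $Z$, so it has zero mass at a maximum. We obtain a chain that maximizes $W$ among all chains with at most $n_0$ gaps. We fix this chain.

The weights divided by $Z$ define a probability $\mathbb P$ on paths. We use the following notation:

- $p_i:=\mathbb P(i\in\sigma)$, and $\pi_{ij}$ is the probability that $(i,j)$ is a step.
- $b_{ij}:=\pi_{ij}/(p_ip_j)$, so that $b_{ij}=0$ for $i\ge j$.
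- $g_{ij}:=\mathbb P(i,j\in\sigma)/(p_ip_j)$ for $i\ne j$, and $g_{ii}:=0$.
- $\eta_l$ is the reciprocal of the length of the step that covers the gap $d_l$.

The first-order conditions are
$$p_i=m_i,\qquad\mathbb E\,\eta_l=1. \tag{7.2}$$
For interior $i$, we have $\eta_{i-1}=\eta_i$ unless $i\in\sigma$. So (7.2) allows us to define
$$\rho_i:=\mathbb E(\eta_i\mid i\in\sigma)=\mathbb E(\eta_{i-1}\mid i\in\sigma).$$
The Hessian of $W$ is negative semidefinite, and differentiation gives
$$\frac{\partial^2W}{\partial m_i\partial m_j}=g_{ij}-1,\qquad\frac{\partial^2W}{\partial m_i\partial d_i}=\kappa(\rho_i-1),\qquad\frac{\partial^2W}{\partial d_l^2}=\kappa(\kappa-1)\operatorname{Var}\eta_l-\kappa .$$
The diagonal entries and the minors in the variables $(m_i,d_i)$ yield
$$\operatorname{Var}\eta_l\le\frac1{\kappa-1},\qquad\rho_i\ge1-\kappa^{-1/2}>0.85 . \tag{7.3}$$

Let $y_i$ and $y_i^*$ be the sums of the weights of the partial paths from $0$ to $i$ and from $i$ to $n$, without the factor $m_i$. Thus $y_0=y_n^*=1$ and $y_n=Z$. By (7.2), $y_iy_i^*=Z$, and
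$$b_{ij}=k(t_j-t_i)\,y_iy_j^*/Z=k(t_j-t_i)\,y_i/y_j\qquad(i<j). \tag{7.4}$$

**Lemma 7.1.** If $i<j$ and $\xi=t_j-t_i$, then $b_{ij}\le e^2(\xi e^{1-\xi})^\kappa$.

Proof: We delete the points strictly between $t_i$ and $t_j$, replace $m_i$ and $m_j$ by $1$, and translate the right part of the chain so that $t_j-t_i=1$. The new chain has $Z'\ge y_i\,k(1)\,y_j^*$, and the total mass has increased by at most $2$. By maximality, $Z'\le e^2Z$. Now (7.4) gives $b_{ij}\le e^2k(\xi)/k(1)$. ///

**Lemma 7.2.** Every gap of the maximizing chain exceeds $0.95$.

Proof: We first show that every gap exceeds $0.52$. Suppose that $d:=d_i\le0.52$, and put $i'=i+1$ and $g:=g_{ii'}=b_{ii'}$. We claim that
$$g\ge d^4/50 . \tag{7.5}$$
If $i$ or $i'$ is an endpoint, then $g=1$. So let both be interior. Reversing the chain if necessary, we may assume that $\rho_i\ge\rho_{i'}$.

We use the norm $\|f\|^2=\sum p_jf_j^2$. The matrix $H=(1-g_{jl})$, indexed by the interior points, is positive semidefinite. It also satisfies
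$$\sum_{j,l}H_{jl}\,p_jf_j\,p_lf_l=\|f\|^2-\operatorname{Var}\Big(\sum_{j\in\sigma}f_j\Big)\le\|f\|^2$$
for $f$ vanishing at the endpoints. The vector $v_j:=g_{ij}-g_{i'j}$ vanishes at the endpoints. On the interior it equals $H\chi$, where $\chi=\mathbf 1_{\{i'\}}-\mathbf 1_{\{i\}}$ and $\chi^TH\chi=2g$. The Cauchy–Schwarz inequality for $H$ gives
$$\|v\|^2=\sum_jp_jv_j(H\chi)_j\le\|v\|\sqrt{2g}.$$

Given that a path visits a point, its parts before and after that point are independent. Sorting paths by their last step before $j$, we get $g_{ij}=b_{ij}+\sum_{i<l<j}g_{il}\,p_l\,b_{lj}$ for $j>i$. We subtract the same identity for $i'$ and obtain
$$b_{ij}-b_{i'j}=v_j-\sum_{i'\le l<j}v_l\,p_l\,b_{lj}\qquad(j\ge i').$$
Since $\sum_lp_lb_{lj}\le1$ and $\sum_jb_{lj}p_j\le1$, the last sum defines a contraction of $v$ in our norm. Therefore
$$\sum_{j>i}p_j(b_{ij}-b_{i'j})^2\le8g. \tag{7.6}$$

The number of steps of $\sigma$ inside an interval is at most $\sum d_l\eta_l$, summed over the gaps in that interval. By (7.2), the sum of the $p_j$ over a closed interval of length $u$ is at most $1+u$. Hence
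$$\sum_{j>i}\frac{p_j}{(t_j-t_i)^2}\le\int_d^\infty\frac{2(1+u-d)}{u^3}\,du=\frac{1+d}{d^2}. \tag{7.7}$$
Next, by the definition of $\rho_i$ and by Jensen's inequality,
$$\sum_{j>i}\frac{p_jb_{ij}}{t_j-t_i}=\rho_i,\qquad\sum_{j>i}\frac{p_jb_{i'j}}{t_j-t_i}=\mathbb E\Big(\frac{\eta_{i'}}{1+d\eta_{i'}}\,\Big|\,i'\in\sigma\Big)\le\frac{\rho_{i'}}{1+d\rho_{i'}}\le\frac{\rho_i}{1+d\rho_i}.$$
We subtract, and use (7.3), (7.6) and (7.7):
$$\frac d2\le\frac{d\rho_i^2}{1+d\rho_i}\le\frac{\sqrt{8g(1+d)}}{d}.$$
Since $32(1+d)<50$, this proves (7.5).

Lemma 7.1 and (7.5) give $1\le50e^2d^{-4}(de^{1-d})^{50}$. The right side increases on $(0,0.52]$, and at $0.52$ its logarithm is less than $-0.16$. This is a contradiction, so every gap exceeds $0.52$.

Now let $d_l$ be the smallest gap, and $w=1/d_l<1.95$. Either $\eta_l=w$ or $\eta_l\le w/2$. Thus $\mathbb E[(\eta_l-w)(\eta_l-w/2)]\ge0$, and (7.2) and (7.3) give $(w-1)(2-w)\le2/49$. This fails on $[1.05,1.95]$. Hence $w<1.05$, and $d_l>0.95$. ///

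We call $(i,j)$ *long* if $j-i\ge2$, and we mark sums over long pairs with a prime. For $r\ge2$ we have $\log(0.95r)+1-0.95r\le-(r-1)/4$. At most $r$ pairs with $j-i=r$ cover a given gap, and $\pi_{ij}\le b_{ij}$. By Lemmas 7.1 and 7.2,
$${\sum_{i\le l<j}}'\,(j-i)\pi_{ij}\le e^2\sum_{r\ge2}r^2e^{-\kappa(r-1)/4}\le30e^{-\kappa/4}.$$
Thus, with $\varepsilon:=1/(4\kappa+3)$, we have for every $l$
$$\sum_{i\le l<j}\pi_{ij}=1,\qquad{\sum_{i\le l<j}}'\,(j-i)\pi_{ij}\le\varepsilon. \tag{7.8}$$

We now treat $\pi$ and $d$ as independent variables. Let $\mathcal D$ be the convex set of all arrays $\pi_{ij}\ge0$ ($0<j-i\le n$) and $d_l>0$, indexed by integers, which are invariant under a shift by $n$ and satisfy (7.8). On $\mathcal D$ we put $\xi_{ij}=d_i+\dots+d_{j-1}$, $p_i=\sum_j\pi_{ij}$, and
$$F(\pi,d):=\sum_{i=0}^{n-1}\Big[\sum_j\pi_{ij}\log\frac{k(\xi_{ij})}{\pi_{ij}}+2p_i\log p_i-p_i\Big],\qquad0\log0:=0 .$$
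The maximizing chain, repeated periodically, is a point of $\mathcal D$ at which no step jumps over a multiple of $n$. By (7.4), the sum of $\log(k(\xi_{ij})/b_{ij})$ over the steps of any path is $\log Z$. Taking expectations, we find that $W=F$ at this point. This is the usual expression of a free energy in terms of energy and entropy.

**Lemma 7.3.** $F$ is concave on $\mathcal D$.

Proof: $F$ is continuous, so it suffices to differentiate twice at the interior points of a segment in $\mathcal D$. Entries $\pi_{ij}$ that vanish at such a point vanish along the whole segment and can be omitted. Sums without limits are taken over one period. By (7.8), $\sum\pi_{ij}\xi_{ij}=\sum d_l$ is linear. Hence
$$\ddot F=2\kappa\sum\dot\pi_{ij}\frac{\dot\xi_{ij}}{\xi_{ij}}-\kappa\sum\pi_{ij}\frac{\dot\xi_{ij}^2}{\xi_{ij}^2}-\sum\frac{\dot\pi_{ij}^2}{\pi_{ij}}+2\sum\frac{\dot p_l^2}{p_l}.$$
Put $s_l=|\dot d_l|/d_l$ and $u_l=\sum'_{i\le l<j}|\dot\pi_{ij}|$. From (7.8) we get $p_l=1-\sum_{i<l<j}\pi_{ij}$, and
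$$|\dot\pi_{l,l+1}|\le u_l,\qquad|\dot p_l|\le u_l,\qquad p_l\ge\pi_{l,l+1}\ge1-\varepsilon .$$
Also $|\dot\xi_{ij}|/\xi_{ij}\le s_i+\dots+s_{j-1}$. By the Cauchy–Schwarz inequality,
$$\sum_lu_l^2\le\varepsilon\sum_l\ {\sum_{i\le l<j}}'\frac{\dot\pi_{ij}^2}{(j-i)\pi_{ij}}=\varepsilon\,{\sum}'\,\frac{\dot\pi_{ij}^2}{\pi_{ij}} .$$
Therefore
$$\ddot F\le\sum_l\Big[4\kappa u_ls_l-\kappa(1-\varepsilon)s_l^2-\frac{u_l^2}\varepsilon+\frac{2u_l^2}{1-\varepsilon}\Big]\le\Big[\frac{4\kappa+2}{1-\varepsilon}-\frac1\varepsilon\Big]\sum_lu_l^2=0.\qquad///$$

The last step, averaging by convexity, is familiar from one-dimensional crystallization; see [BL].

**Theorem 7.1.** If $\kappa\ge50$, then $C_\kappa=S_\kappa^*$, and the supremum (3.4) is attained by a comb.

Proof: We average the point of $\mathcal D$ given by the maximizing chain over its $n$ shifts. Since $F$ is concave and invariant under shifts, this does not decrease $F$. The average has constant gaps $d$ and $\pi_{i,i+r}=w_r$, with $\sum rw_r=1$. Put $p=\sum w_r$.

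Let $\lambda$ be the exponent of the comb with strength $\gamma p$ and spacing $d$. The numbers $q_r=p\,k(rd)e^{(\kappa-\lambda)rd}$, $r\ge1$, have sum $1$. Consequently
$$\frac Wn\le\sum_rw_r\log\frac{k(rd)}{w_r}+2p\log p-p=\sum_rw_r\log\frac{p\,q_r}{w_r}+(\lambda-\kappa)d-p .$$
The last sum is at most $\sum(pq_r-w_r)\le0$. Also $(\lambda-\kappa)d\le p$, by (7.1) with $\bar\mu=\gamma p/d$. Hence $W\le0$. As $n_0$ was arbitrary, this holds for every chain.

Now take any train, translated to have an atom at $0$ and scaled so that $\lambda=\alpha$. Its atoms in $[0,jP]$, with interior masses $a_i/\gamma$, form a chain with $Z=\gamma e^{-\kappa jP}Q_\mu(jP,0)$. By Lemma 3.1(a), $W/(jP)\to1-\bar\mu/\gamma$ as $j\to\infty$. Thus $\bar\mu\ge\gamma$, which says that $\lambda^\alpha/(\Gamma(\alpha)\bar\mu)\le S_\kappa^*$.

Finally, $S_\kappa$ attains its supremum, because $S_\kappa^*>1=S_\kappa(0^+)$ and $S_\kappa(\infty)=0$. ///

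**Remark 7.1.** By the proof of Theorem 5.1, equal bursts of unit impulses, equally spaced in the variable $\vartheta$, attain $\log U(N)$ to leading order when $\kappa\ge50$. We do not claim that exact maximizers on $[0,T]$ are equally spaced. We expect that $C_\kappa=S_\kappa^*$ also for $2<\kappa<50$, but we have no proof.

## 8. Application to impulsive differential equations.

Let $n\ge2$, and let $q\ge0$ be a locally finite measure on $[0,\infty)$. We consider the equation
$$y^{(n)}=q\,y. \tag{8.1}$$
It includes the case of a locally integrable coefficient. It also includes the impulsive equation
$$y^{(n)}(t)=0\quad(t\ne\tau_i),\qquad y^{(n-1)}(\tau_i^+)-y^{(n-1)}(\tau_i^-)=q_i\,y(\tau_i).$$
By Taylor's formula, (8.1) is the Volterra equation with kernel $(s-t)^{n-1}$, measure $\mu=q/\Gamma(n)$, and a polynomial forcing term.

**Theorem 8.1.** If $\bar q:=\limsup_{s\to\infty}q([0,s])/s$ is finite, then every solution of (8.1) satisfies
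$$\limsup_{s\to\infty}\frac{\log|y(s)|}{s}\le(C_{n-1}\,\bar q)^{1/n},$$
and the constant is best possible. The rate $\bar q^{\,1/n}$ of a constant coefficient is maximal for $n=2,3$. For every $n\ge4$ and $\bar q>0$, some comb of mean $\bar q$ gives faster growth. For $n\ge51$, a suitable comb gives the fastest possible growth.

Proof: The estimate follows from the resolvent formula and Lemma 3.1(b). If $\mu=q/\Gamma(n)$ is a train, the solution of (3.3) solves (8.1) and grows at the rate $\lambda$. So the constant is best possible by (3.4). The remaining statements follow from Theorems 4.1 and 7.1 and scaling. ///

For $n=2,3$ the bound for smooth periodic coefficients is elementary, and we claim no novelty for it: the Riccati substitution $r=y'/y$ gives $\langle y^{(n)}/y\rangle=\langle r^n\rangle$. For $n=4$ it gives $\langle r^4\rangle-\langle r'^2\rangle$, which shows how oscillation begins to help. In that case
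$$S_3(z)=\frac{(z/2)^4\,(2+\cosh z)}{3\sinh^4(z/2)},\qquad C_3\ge S_3(2)>1.0069 .$$
For $n=10$ we have $C_9\ge S_9(10)>1.28$.
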